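# THRESHOLDING RULES WITH OVERLAP AND ISTA: A CONVERGENCE THEOREM AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kowalski proved that the Iterative Shrinkage/Thresholding Algorithm (ISTA) converges, in the sense of cluster points, with any scalar thresholding rule and any convex loss with $L$-Lipschitz gradient. He left open the case of operators with overlap, such as the windowed group Lasso. We study operators that measure local energy through a sliding analysis window and spread the resulting gain through a synthesis window. When the two windows are equal, we extend his theorem to every rule and every window, with a larger range of relaxation parameters. For rules with bounded nonzero bias, equality of the windows is also necessary for convergence at all steps below $1/L$. In particular, the windowed group Lasso can fail on least-squares problems, for every step up to $1/L$ and every constant relaxation in $[0,1)$. At smaller steps, we also prove convergence for some windowed hard-thresholding operators that are not proximity operators.

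**Index Terms**— Thresholding rules, social sparsity, windowed group Lasso, relaxed ISTA

## 1. INTRODUCTION: FRAMEWORK AND STATE OF THE ART

**Thresholding rules in ISTA** A *loss* is a convex function $f:\mathbb R^N\to\mathbb R$ with $L$-Lipschitz gradient. Relaxed ISTA alternates a gradient step on $f$, a shrinkage $\mathbb S$ and an extrapolation.

---

**Algorithm 1: relaxed ISTA**

Input: $x^0=x^{-1}\in\mathbb R^N$, $\ 0<\mu\le 1/L$, $\ 0\le\gamma<1$. For $k\ge0$:

$$z^k=x^k+\gamma(x^k-x^{k-1}),\qquad u^k=z^k-\mu\nabla f(z^k),\qquad x^{k+1}=\mathbb S(u^k).$$

---

Since $\mathbb S$ may be discontinuous, we call $\bar x$ a *fixed point* if $(\bar x-\mu\nabla f(\bar x),\bar x)$ lies in the closure of the graph of $\mathbb S$. The algorithm *converges* if every cluster point of every bounded run is a fixed point. A run *fails* if it is bounded and none of its cluster points is a fixed point. Such a run has no limit.

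Building on Antoniadis [2] and She [3], Kowalski [1, Theorem 5] obtained convergence for every scalar rule when $\gamma=0$, and for $\gamma<1/a$ when the rule has slope at most $a$. His Theorems 1 and 4 give $\gamma<1/\sqrt a$ at $\mu=1/L$. Further results cover weakly convex penalties [4], inertia with nonconvex penalties [5], convergence of the whole sequence under the Kurdyka–Łojasiewicz property [6], and learned denoisers [7]. In all of them, $\mathbb S$ is a proximity operator.

**Operators with overlap** The windowed group Lasso (WGL) [8] and the persistent empirical Wiener operator (PEW) [9] shrink each coefficient according to the energy of its neighbors. The conclusion of [1] asks for a convergence analysis of ISTA with such operators. The closest work is that of Gribonval and Nikolova [10], who proved that WGL and PEW are in general not proximity operators of any penalty. This excludes the usual proof but does not decide convergence. Contraction arguments such as [11] need a strongly convex loss.

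**Contributions and outline** Section 2 introduces a family of operators, indexed by a rule and two windows, which contains the scalar rules, WGL and PEW. Section 3 proves convergence for equal windows and any rule of slope $a\in(0,\infty]$, provided that

$$\gamma=0\qquad\text{or}\qquad \gamma^2<\frac1a+(1-\mu L)(1-\gamma)^2. \tag{1}$$

The same proof covers some operators that derive from no penalty. Section 4 proves the converse for rules with bounded nonzero bias, and thereby answers the question of [1]. Theorem 5 states the resulting equivalence.

The energy used in Section 3 is Toland's dual objective [12]. We combine it with interpolation inequalities, as is done for difference-of-convex algorithms in [13]. Section 4 borrows from neural networks the idea of imitating a prescribed vector field with many copies of one nonlinearity [14, 15]. Planar rotations also underlie the counterexamples of [16] for the heavy-ball method.

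## 2. WINDOWED OPERATORS AND POTENTIALS

### 2.1. Rules and windows

**Definition 1** (Thresholding rule [1, 2]). *A rule is an odd nondecreasing function $s:\mathbb R\to\mathbb R$ with $0\le s(r)\le r$ for $r\ge0$ and $s(r)\to\infty$ as $r\to\infty$. Its slope $a\in(0,\infty]$ is its Lipschitz constant. It has bounded nonzero bias if $0<\sup_{r\ge0}(r-s(r))<\infty$.*

Put $h(r)=s(r)/r$, $h(0)=0$ and $q=1-h$. The function $q$ takes values in $[0,1]$ and has countably many discontinuities. If the bias is bounded and nonzero, then $q(r)=O(1/r)$ and $q>0$ on an open interval. Indeed, $s(r_0)<r_0$ implies $s(r)<r$ on $(s(r_0),r_0)$.

Signals are indexed by the grid $(\mathbb Z/n\mathbb Z)^p$, with $p$ fixed and $N=n^p$.

**Definition 2** (Windowed operator). *Let $w,v:\mathbb Z^p\to\mathbb R_+$ have finite support and sum $1$, with $\operatorname{supp}v\subset\Lambda:=\operatorname{supp}w$. The operator with rule $s$, analysis window $w$ and synthesis window $v$ is*

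$$\mathbb S(x)_i=x_i\sum_{j\in\Lambda}v_j\,h\big(r_{i-j}(x)\big),\qquad r_g(x)=\Big(\sum_{j\in\Lambda}w_jx_{g+j}^2\Big)^{1/2}.$$

Write $R=I-\mathbb S$, so that $R(x)_i=x_i\sum_jv_jq(r_{i-j}(x))$. Since $\sqrt{w_j}\,|x_i|\le r_{i-j}(x)$,

$$|R(x)_i|\le \sup_{r\ge0}\,(r-s(r))\Big/\min_{j\in\Lambda}\sqrt{w_j}. \tag{2}$$

### 2.2. Potentials

**Definition 3** (Potential). *Let $\beta\in\mathbb R$. A locally bounded function $\varphi:\mathbb R^N\to\mathbb R$ is a $\beta$-potential of $\mathbb S$ if, for all $u,u'$,*

$$\varphi(u')-\varphi(u)-\langle\mathbb S(u),u'-u\rangle\ge\frac\beta2\|\mathbb S(u')-\mathbb S(u)\|^2. \tag{3}$$

A convex function with $a$-Lipschitz gradient is a $1/a$-potential of this gradient [17, Theorem 2.1.5]. We also allow $\beta<0$, in which case $\varphi$ may be discontinuous.

**Proposition 1.** *If $v=w$ and $s$ is any rule of slope $a$, then $\mathbb S$ has a convex $1/a$-potential.*

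*Proof.* The function $\Phi(\xi)=\int_0^{\|\xi\|}s$ is convex on $\mathbb R^\Lambda$, with subgradient $\sigma(\xi)=h(\|\xi\|)\xi$. Let $E_gx=(\sqrt{w_j}\,x_{g+j})_{j\in\Lambda}$. Then $\sum_gE_g^TE_g=I$ and $\mathbb S(x)=\sum_gE_g^T\sigma(E_gx)$. So $\mathbb S(x)$ is a subgradient of $\varphi(x)=\sum_g\Phi(E_gx)$, which settles the case $a=\infty$.

Let $a<\infty$. If $\xi,\xi'$ have norms $r,r'$ and form an angle $\vartheta$, then

$$\|\sigma(\xi)-\sigma(\xi')\|^2=(s(r)-s(r'))^2+2s(r)s(r')(1-\cos\vartheta)\le a^2\|\xi-\xi'\|^2.$$

Hence $\mathbb S=\nabla\varphi$ is $a$-Lipschitz. ■

**Proposition 2.** *Let $s$ be hard thresholding, $h(r)=\mathbf 1_{r>\lambda}$. Suppose that, for some $\theta\in[0,1)$,*

$$|\langle v-w,e\rangle|\le\theta\langle v,e\rangle^2\qquad\text{for all }e\in\{-1,0,1\}^\Lambda.$$

*Then $\mathbb S$ has a $\beta$-potential with $\beta=-\theta/(1-\theta)$.*

*Proof.* Put $\chi_g=h(r_g(u))$ and $t_i=\sum_jv_j\chi_{i-j}\in[0,1]$, and use primes for the same quantities at $u'$. Define

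$$\varphi(u)=\frac12\sum_g\chi_g\Big(\sum_jv_ju_{g+j}^2-\lambda^2\Big).$$

Twice the left side of (3) equals

$$\sum_it_i(u_i'-u_i)^2+\sum_g(\chi'_g-\chi_g)\Big(\sum_jv_j(u'_{g+j})^2-\lambda^2\Big).$$

With $w$ in place of $v$, each term of the second sum would be nonnegative. That sum is therefore at least

$$\sum_i(u_i')^2\sum_j(v_j-w_j)(\chi'_{i-j}-\chi_{i-j})\ge-\theta\sum_i(u_i')^2(t_i'-t_i)^2.$$

Let $d=\mathbb S(u')-\mathbb S(u)$ and $\xi_i=t_i(u_i'-u_i)$, so that $(t_i'-t_i)u_i'=d_i-\xi_i$. Since $t_i\ge t_i^2$, the whole expression is at least $\|\xi\|^2-\theta\|d-\xi\|^2\ge-\frac{\theta}{1-\theta}\|d\|^2$. ■

### 2.3. Examples

**Power rules:** $s(r)=r(1-(\lambda/r)^\alpha)^+$ for $r>0$, with $\alpha\ge1$. The slope is $\alpha$ and the bias is at most $\lambda$. Soft thresholding is $\alpha=1$, and the nonnegative garrote is $\alpha=2$. Hard, firm and SCAD thresholding also have bounded nonzero bias.

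**Scalar operators:** $v=w=\delta_0$ is the setting of [1].

**WGL and PEW:** $v=\delta_0\ne w$, with $\alpha=1$ and $\alpha=2$ respectively.

**Equal windows:** for the soft rule, $v=w$ gives the "orthogonal" variant of WGL introduced in [8].

## 3. ISTA WITH ANY RULE: A SUFFICIENT CONDITION

From now on, $m=1-\mu L\in[0,1)$.

**Theorem 1.** *Let $\mathbb S$ have a $\beta$-potential $\varphi$. Algorithm 1 converges for every loss if*

$$\gamma^2<\beta+m(1-\gamma)^2, \tag{4}$$

*or if $\gamma=0$ and $\beta\ge0$. Under (4), bounded runs satisfy $\sum_k\|x^{k+1}-x^k\|^2<\infty$.*

*Suppose in addition that $\varphi$ is convex and $\beta\ge0$, and let $P=(\varphi^*-\frac12\|\cdot\|^2)/\mu$. Then the fixed points are critical points of $F=f+P$, and all runs are bounded if $F$ is coercive.*

*Proof.* Let $\psi=\frac12\|\cdot\|^2-\mu f$, so that $u^k=\nabla\psi(z^k)$. Put

$$d^k=x^k-x^{k-1},\qquad e^k=z^k-z^{k-1},\qquad \Delta^k=u^k-u^{k-1}.$$

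The function $\psi-\frac m2\|\cdot\|^2$ is convex with $(1-m)$-Lipschitz gradient. Applying (3) to this function and to $\varphi$ gives

$$\psi(z^k)-\psi(z^{k-1})-\langle u^{k-1},e^k\rangle\ge\frac m2\|e^k\|^2+\frac{\|\Delta^k-me^k\|^2}{2(1-m)},$$

$$\varphi(u^k)-\varphi(u^{k-1})-\langle x^k,\Delta^k\rangle\ge\frac\beta2\|d^{k+1}\|^2.$$

Define $\mathcal E_k=2[\langle z^k,u^k\rangle-\psi(z^k)-\varphi(u^k)]$. Adding the two inequalities and using $z^k-x^k=\gamma d^k$, we get

$$\mathcal E_k-\mathcal E_{k-1}\le2\gamma\langle d^k,\Delta^k\rangle-m\|e^k\|^2-\frac{\|\Delta^k-me^k\|^2}{1-m}-\beta\|d^{k+1}\|^2. \tag{5}$$

Maximize the right side over $\Delta^k$. Since $e^k-\gamma d^k=d^k-\gamma d^{k-1}$, this yields

$$\mathcal E_k-\mathcal E_{k-1}\le\gamma^2\|d^k\|^2-m\|d^k-\gamma d^{k-1}\|^2-\beta\|d^{k+1}\|^2.$$

Now set

$$H_k=\mathcal E_k-m\|d^{k+1}-\gamma d^k\|^2+(\beta+m(1-\gamma))\|d^{k+1}\|^2.$$

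From $\|d^{k+1}-\gamma d^k\|^2\ge(1-\gamma)\|d^{k+1}\|^2-\gamma(1-\gamma)\|d^k\|^2$ we obtain

$$H_k-H_{k-1}\le-\big(\beta+m(1-\gamma)^2-\gamma^2\big)\|d^k\|^2.$$

Consider a bounded run, for which $H_k$ and $\mathcal E_k$ are bounded. Let $x^{k_l}\to\bar x$ and $\bar u=\nabla\psi(\bar x)$. Under (4), $\sum\|d^k\|^2<\infty$, so $u^{k_l-1}\to\bar u$. The only remaining case is $\gamma=\beta=m=0$. There (5) gives $\Delta^k\to0$, and again $u^{k_l-1}\to\bar u$. Since $x^{k_l}=\mathbb S(u^{k_l-1})$, the point $\bar x$ is a fixed point.

If $\varphi$ is convex and $\beta\ge0$, the closure of the graph of $\mathbb S$ lies in the graph of $\partial\varphi$. A fixed point thus satisfies $\bar u\in\partial\varphi^*(\bar x)$, that is, $0\in\nabla f(\bar x)+\partial P(\bar x)$. Finally, the $m$-strong convexity of $\psi$ gives

$$2\mu F(x^{k+1})=2\big[\langle u^k,x^{k+1}\rangle-\varphi(u^k)-\psi(x^{k+1})\big]\le\mathcal E_k-m\|x^{k+1}-z^k\|^2\le H_k\le H_0,$$

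which proves boundedness when $F$ is coercive. ■

**Remark 1.** Proposition 1 and Theorem 1 give the range (1) for equal windows. For discontinuous rules, which the relaxed result of [1] excludes, it allows $\mu L<(1-2\gamma)/(1-\gamma)^2$. The corresponding condition in [5], where the loss may be nonconvex, is $\mu L<(1-2\gamma)/(1+2\gamma)$.

## 4. UNEQUAL WINDOWS: THE CONVERSE

We construct least-squares problems on which two linear functionals of the iterates follow a planar field with an attracting cycle. Identify $\mathbb R^2$ with $\mathbb C$, and put

$$V(\omega)=(1-|\omega|^2+\mathrm i)\,\omega,\qquad \mathbb D=\{|\omega|\le3\}.$$

Note that $|V(\omega)|\ge|\omega|$.

### 4.1. A trapping ring

**Lemma 1.** *For each $\gamma\in[0,1)$ there are $\delta,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $\omega_{k_0-1}$ and $\omega_{k_0}$ be within $\delta/2$ of $1$, and write $\tilde\omega_k=\omega_k+\gamma(\omega_k-\omega_{k-1})$. Suppose that*

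$$|\omega_{k+1}-\tilde\omega_k-\varepsilon V(\tilde\omega_k)|\le\varepsilon/8$$

*for each $k\ge k_0$ such that $\tilde\omega_{k_0},\dots,\tilde\omega_k\in\mathbb D$. Then $1/4\le|\omega_k|\le9/4$ for all $k\ge k_0$.*

*Proof.* Let $\mathcal A=\{1/2\le|\zeta|\le2\}$. The radial component of $V$ is $3/8$ on the inner circle and $-6$ on the outer one. Hence, for all small $t>0$,

$$\zeta+t(V(\zeta)+e)\in\mathcal A\qquad\text{whenever }\zeta\in\mathcal A,\ |e|\le1/4.$$

Choose $\delta\le(1-\gamma)/4$ such that $V$ varies by at most $1/8$ over distances $\delta/(1-\gamma)$ in $\mathbb D$. Put $\zeta_k=\omega_k+\frac\gamma{1-\gamma}(\omega_k-\omega_{k-1})$.

We show by induction that $\zeta_k\in\mathcal A$ and $|\omega_k-\omega_{k-1}|\le\delta$. This holds at $k_0$. If it holds up to $k$, then $\omega_k$ and $\tilde\omega_k$ are within $\delta/(1-\gamma)\le1/4$ of $\zeta_k$. Therefore

$$\zeta_{k+1}-\zeta_k=\frac{\omega_{k+1}-\tilde\omega_k}{1-\gamma}=\frac\varepsilon{1-\gamma}(V(\zeta_k)+e),\qquad|e|\le\frac14,$$

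and $|\omega_{k+1}-\omega_k|\le\gamma\delta+\varepsilon(\max_{\mathbb D}|V|+1)$. Both properties persist if $\varepsilon_0$ is small. ■

### 4.2. The field produced by one window

Assume $v\ne w$. Choose $j_1,j_2\in\Lambda$ with $v_1/w_1>v_2/w_2$, where $v_l,w_l$ stand for $v_{j_l},w_{j_l}$. View $\mathbb R^2$ as the subspace of $\mathbb R^\Lambda$ supported on these two sites. For $x\in\mathbb R^\Lambda$, let

$$Y(x)=\hat q(r)\,(v_1x_{j_1},v_2x_{j_2}),\qquad r^2=\sum_jw_jx_j^2.$$

We treat two settings together.

- **(B)** The rule has bounded nonzero bias and $\hat q=q$. Then $\bar Y$ denotes the convolution of $Y|_{\mathbb R^2}$ with a smooth probability density $\varrho$ supported near $0$.
- **(H)** $\hat q(r)=r^{-\alpha}$ with $\alpha\ge1$. Then $\bar Y=Y$ on $\mathbb R^2\setminus\{0\}$.

**Lemma 2.** *Let $J$ be the Jacobian of $\bar Y$. In setting (B), take the support of $\varrho$ small enough. Then:*

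1. *$J$ is nonsymmetric at some point;*
2. *$e^TJe<0$ at some point, for some $e\in\mathbb R^2$;*
3. *for some $x_2>0$, the function $\sigma(t)=\bar Y_1(t,x_2)$ has $\sigma'>0$ at some point and $\sigma'''>0$ at some point.*

*Proof.* 1. In the sense of distributions on the open quadrant,

$$\partial_2Y_1-\partial_1Y_2=(v_1w_2-v_2w_1)\,x_1x_2\,\hat q'(r)/r.$$

This distribution is nonzero because $\hat q$ is not almost everywhere constant. So are its sufficiently fine mollifications.

2\. First consider $Y^\infty(x)=(v_1x_1,v_2x_2)/r$, with Jacobian $J_\infty$ at $x=(1,1)$. By homogeneity, $J_\infty x=0$. On the other hand,

$$J_\infty^Tx=(v_1,v_2)/r-(v_1+v_2)(w_1,w_2)/r^3\ne0.$$

For $e=x-tJ_\infty^Tx$ and small $t>0$, we get $e^TJ_\infty e=-t\|J_\infty^Tx\|^2+O(t^2)<0$. This settles (H) for $\alpha=1$. For $\alpha>1$, the function $t\mapsto Y_1(t,0)$ has negative derivative on $(0,\infty)$.

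In setting (B), suppose the claim fails for arbitrarily fine mollifiers. These mollifications are monotone maps, so $Y|_{\mathbb R^2}$ is monotone on its continuity points. On the first axis, this says that $rq(r)$ is nondecreasing on the continuity points of $q$. It therefore has a limit $b\in(0,\infty)$ along them. For $x\neq0$, it follows that $Y(tx)\to bY^\infty(x)$ as $t\to\infty$ outside a countable set. Thus $Y^\infty$ is monotone, a contradiction.

3\. Choose $t_1,x_2>0$ such that $\hat q$ is positive and continuous at $r(t_1,x_2)$. Then $\sigma(-t_1)<0<\sigma(t_1)$, so $\sigma'>0$ somewhere. Moreover, $\sigma$ is bounded on $\mathbb R$. If $\sigma'''\le0$ everywhere, then $\sigma'$ is concave, so it is either a positive constant or tends to $-\infty$ at one end. Both cases contradict boundedness. ■

**Lemma 3.** *There are $\kappa,\tau>0$ and pairs $(B_\nu,c_\nu)\in\mathbb R^{2\times2}\times\mathbb R^2$, $1\le\nu\le K$, such that*

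$$\Big|\kappa\sum_\nu B_\nu^TY(x_\nu)+V(\omega)\Big|\le\frac1{16}$$

*whenever $\omega\in\mathbb D$ and the vectors $x_\nu\in\mathbb R^\Lambda$ satisfy $\|x_\nu-B_\nu\omega-c_\nu\|\le\tau$. In setting (H), these vectors are bounded away from $0$.*

*Proof.* Let $\mathcal C\subset C(\mathbb D,\mathbb R^2)$ be the closed convex cone generated by the fields $\omega\mapsto B^T\bar Y(B\omega+c)$ that are defined on all of $\mathbb D$. We first show that $-V\in\mathcal C$.

The cone contains

$$\lim_{t\downarrow0}\frac{B^T\bar Y(c+tB\omega)-B^T\bar Y(c-tB\omega)}{2t}=B^TJ(c)B\,\omega.$$

With $B=e\xi^T$, parts 2 and 3 of Lemma 2 give $\pm\xi\xi^T\in\mathcal C$ for every $\xi$, hence all symmetric linear fields. Now take $c$ as in part 1, let $B$ be the identity or a reflection, and subtract the symmetric part. This gives skew fields of both signs. So $\mathcal C$ contains every linear field.

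If $\sigma'''(t_0)>0$, the cone therefore contains

$$\lim_{t\downarrow0}\ \xi\,\frac{\sigma(t_0+t\langle\xi,\omega\rangle)-\sigma(t_0-t\langle\xi,\omega\rangle)-2t\sigma'(t_0)\langle\xi,\omega\rangle}{t^3}=\frac{\sigma'''(t_0)}3\,\xi\langle\xi,\omega\rangle^3.$$

The sum of $\xi\langle\xi,\omega\rangle^3$ over the unit vectors of angles $0,\frac\pi4,\frac\pi2,\frac{3\pi}4$ is $\frac32|\omega|^2\omega$. Hence $-V\in\mathcal C$, and $-V$ is within $1/32$ of a finite positive combination of generators.

In setting (H), continuity makes the effect of perturbing the arguments by $\tau$ arbitrarily small.

In setting (B), we must also remove the convolution. Split the support of $\varrho$ into finitely many cells of diameter at most $\tau$, with $\varrho$-masses $\pi_l$ and marked points $t_l$. Let $\Omega_\tau(x)$ be the oscillation of $Y$ on the open ball of $\mathbb R^\Lambda$ with center $x$ and radius $3\tau$. If $\|x_l-(x-t_l)\|\le\tau$ for all $l$, then

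$$\Big|\sum_l\pi_lY(x_l)-\bar Y(x)\Big|\le\int_{\mathbb R^2}\varrho(t)\,\Omega_\tau(x-t)\,dt. \tag{6}$$

The functions $\Omega_\tau$ are lower semicontinuous and uniformly bounded. As $\tau\to0$, they tend to $0$ on $\mathbb R^2$ outside countably many ellipses. Since $\varrho$ is bounded with compact support, dominated convergence shows that (6) tends to $0$ uniformly for $x$ in compact sets.

In both settings, round the weights to integer multiples of a small $\kappa$ and repeat each term accordingly. ■

### 4.3. From planar fields to least squares

Take pairs $(B_\nu,c_\nu)_{1\le\nu\le K}$, a number $M>\|\sum_\nu B_\nu^TB_\nu\|$ and a large $T>0$. Put $B_0=(MI-\sum_{\nu\ge1}B_\nu^TB_\nu)^{1/2}$, and choose $c_0$ such that $\sum_{\nu\ge0}B_\nu^Tc_\nu=-M(1,0)^T$.

On a large grid, place $K$ blocks $g_\nu+\Lambda$ and two extra sites, so far apart that no window $g+\Lambda$ meets two of these $K+2$ sets. Define $B\in\mathbb R^{N\times2}$ and $c\in\mathbb R^N$ as follows.

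- The sites $g_\nu+j_1$ and $g_\nu+j_2$ carry the rows of $B_\nu$ and the entries of $c_\nu$. The extra sites carry $B_0$ and $c_0$. These $2K+2$ sites are called *active*.
- At the other sites of the blocks, $B$ and $c$ vanish.
- At all remaining sites, called *shields*, $B$ vanishes and $c_i=T$.

Since $|\Lambda|\ge2$, a window containing an active site either is a block or contains a shield. Suppose the active entries of $u$ are bounded independently of $T$, and its shield entries exceed a fixed positive multiple of $T$. In setting (B), $q$ vanishes at infinity. So, uniformly as $T\to\infty$,

$$R(u)=Y\big((u_{g_\nu+j})_{j\in\Lambda}\big)+o(1)\ \text{ on the }\nu\text{-th pair},\qquad R(u)=o(1)\ \text{ on the extra sites}. \tag{7}$$

For a power rule, $\lambda^{-\alpha}q(r)\le r^{-\alpha}$, with equality if $r\ge\lambda$. Hence (7) holds for $\lambda^{-\alpha}R$ in setting (H), uniformly in $\lambda\le\min_\nu r_{g_\nu}(u)$.

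Let $A$ have orthonormal rows and kernel $\operatorname{range}B$. We use the loss $f(x)=\frac12\|y-Ax\|^2$, for which $L=1$. Put $\omega(x)=M^{-1}B^T(x-c)$ and $\omega_k=\omega(x^k)$. Since $B^TB=MI$ and $AB=0$,

$$x=c+B\omega(x)+A^TA(x-c),\qquad\omega(0)=1,\qquad\omega(u^k)=\tilde\omega_k. \tag{8}$$

### 4.4. Failure of the algorithm

**Theorem 2.** *Let $s$ have bounded nonzero bias, let $v\ne w$, and let $\gamma\in[0,1)$. There are a grid, a matrix $A$ with orthonormal rows and a vector $y_0$ such that Algorithm 1 fails for all $(\mu,y,x^0)$ close enough to $(1,y_0,0)$.*

*Proof.* Use the pairs of Lemma 3 in setting (B), and let $y_0=Ac$. Take $M$ so large that $\varepsilon=1/(\kappa M)\le\varepsilon_0$. For large $T$, Lemma 3, (7) and (8) give

$$|\omega(\mathbb S(u))-\omega(u)-\varepsilon V(\omega(u))|\le\varepsilon/8\quad\text{if }\omega(u)\in\mathbb D\text{ and }\|A(u-c)\|\le\tau. \tag{9}$$

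The residuals $b^k=Ax^k-y$ satisfy

$$Au^k-y=m\big((1+\gamma)b^k-\gamma b^{k-1}\big),\qquad b^{k+1}=Au^k-y-AR(u^k). \tag{10}$$

By (2), $\rho=\sup\|R\|$ is finite. If $m\le1/6$, induction gives $\|b^k\|\le\max(\|b^0\|,2\rho)$. Thus, for $(\mu,y,x^0)$ close to $(1,y_0,0)$,

$$\|y-Ac\|\le\tau/4,\qquad3m\|b^k\|\le\tau/4 \tag{11}$$

for all $k$, and so $\|A(u^k-c)\|\le\tau/2$. By (9), Lemma 1 applies with $k_0=0$. By (8), the run is bounded.

Let $\bar x$ be a cluster point and $\bar u=\bar x-\mu\nabla f(\bar x)$. Then $\omega(\bar u)=\omega(\bar x)$ has modulus in $[1/4,9/4]$, and $\|A(\bar u-c)\|\le\tau/2$. By (9),

$$\liminf_{u\to\bar u}|\omega(\mathbb S(u))-\omega(u)|\ge\varepsilon/8,$$

where the value $u=\bar u$ is allowed. If $\bar x$ were a fixed point, this lower limit would be $0$. ■

For power rules, a single problem serves for all steps and all relaxations.

**Theorem 3.** *Let $\alpha\ge1$ and $v\ne w$. There are a grid, a matrix $A$ with orthonormal rows and a vector $y$ with the following property. For every $\mu\in(0,1]$ and $\gamma\in[0,1)$, Algorithm 1 with the power rule and $x^0=0$ fails for all sufficiently small $\lambda>0$.*

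*Proof.* Use Lemma 3 in setting (H), with any admissible $M$, a large $T$ and $y=Ac$. For all small $\lambda$, (9) holds with $\varepsilon=\lambda^\alpha/(\kappa M)$.

The polynomial $X^2-m(1+\gamma)X+m\gamma$ is positive at $\pm1$ and has constant term in $[0,1)$. Its roots therefore lie in the open unit disc. By (2), $\sup\|R\|=O(\lambda)$. So (10) gives $\|b^k\|\le C(\vartheta^k+\lambda)$, with $C$ and $\vartheta<1$ independent of $\lambda$.

Choose $k_0$ such that (11) holds for all $k\ge k_0-1$ and all small $\lambda$. Since $\omega_{-1}=\omega_0=1$ and $|\omega_{k+1}-\tilde\omega_k|=O(\lambda)$, both $\omega_{k_0-1}$ and $\omega_{k_0}$ tend to $1$ as $\lambda\to0$. Lemma 1 applies, and we conclude as in Theorem 2. ■

Multiplying $y$ and $\lambda$ by the same factor rescales the run. Theorem 3 therefore gives a failing problem for every prescribed $\lambda$ as well.

When $v=\delta_0\ne w$, as in WGL and PEW, small steps do not rescue plain ISTA for any rule with bounded nonzero bias.

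**Theorem 4.** *Let $s$ have bounded nonzero bias, and let $\operatorname{supp}v\ne\Lambda$. For every $\mu\in(0,1]$ there is a least-squares loss with $L=1$ on which Algorithm 1, with $\gamma=0$ and $x^0=0$, fails.*

*Proof.* Choose $j_1,j_2$ with $v_1>0=v_2$. Put

$$Q(t)=v_1q(\sqrt{w_2}\,|t|),\qquad G=\frac{\mu Q}{\mu+mQ}.$$

*Approximation of the field.* A mollification $\bar G$ of $G$ is nonzero and vanishes at infinity, so it is not a polynomial. The derivatives of order $l$ of $\bar G(\langle\xi,\omega\rangle+\vartheta)$ with respect to $\xi$, at $\xi=0$, are $\bar G^{(l)}(\vartheta)$ times the monomials of degree $l$ in $\omega$. As in [15], $-V$ is therefore a uniform limit on $\mathbb D$ of finite sums of fields $\eta\,\bar G(\langle\xi,\omega\rangle+\vartheta)$ with $\eta\in\mathbb R^2$.

Discretize the convolutions as in (6). We obtain $\tau>0$, vectors $\eta_\nu$ and affine functions $\ell_\nu(\omega)=\langle\xi_\nu,\omega\rangle+\vartheta_\nu$ such that, on $\mathbb D$,

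$$\Big|\sum_\nu\eta_\nu G(\ell_\nu)+V\Big|+\frac4\mu\sum_\nu|\eta_\nu|\,\Omega_\nu\le\frac1{16}. \tag{12}$$

Here $\Omega_\nu(\omega)$ is the oscillation of $Q$ on $[\ell_\nu(\omega)-\tau,\ell_\nu(\omega)+\tau]$. The second sum is small because it too is bounded by integrals of the type (6).

*The problem.* Apply Section 4.3 with $c_\nu=(t,\vartheta_\nu)$, with $B_\nu$ having rows $t^2\eta_\nu^T$ and $\xi_\nu^T$, and with $y=Ac$. We choose first a small $t>0$ and a large integer $k_1$, then a large $M$, and finally a large $T$. The constants in $O(\cdot)$ do not depend on these four parameters, and $o(1)$ refers to $T\to\infty$.

With $p^l=c+B\omega_l$, (8) gives $u^l=\mu p^l+mx^l$. Hence

$$u^{l+1}-p^{l+1}=m(u^l-p^l)-m(p^{l+1}-p^l)-mR(u^l). \tag{13}$$

*Tracking.* Suppose $\omega_0,\dots,\omega_k\in\mathbb D$, and consider times $l\le k$. Since $|x_i^{l+1}|\le|u_i^l|$, we have $|u_i^l|\le\max_{l'\le l}|p_i^{l'}|$. So the active entries are bounded independently of $T$, the other block entries vanish, and $X_l=u^l_{g_\nu+j_1}/t$ satisfies $|X_l|\le3/2$.

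By (2) and (13), the shield entries are at least $\mu T-O(1)$, so (7) applies. In particular, $R(u^l)=o(1)$ at the sites $g_\nu+j_2$, and $|\omega_{l+1}-\omega_l|=O(1/M)$. Applying (13) at these sites gives, for $k\ge2k_1$ and $k-k_1\le l\le k$,

$$\Big|\frac{r_{g_\nu}(u^l)}{\sqrt{w_2}}-|\ell_\nu(\omega_k)|\Big|=O\Big(t+m^{k_1}+\frac{k_1}M\Big)+o(1)\le\frac\tau2.$$

Thus $Q_l=v_1q(r_{g_\nu}(u^l))$ is within $\Omega_\nu(\omega_k)$ of $Q_*=Q(\ell_\nu(\omega_k))$.

At the site $g_\nu+j_1$, the iteration reads $X_{l+1}=\mu+m(1-Q_l)X_l+O(t)+o(1)$. With $X_*=\mu/(\mu+mQ_*)$, this implies

$$|X_{l+1}-X_*|\le m|X_l-X_*|+2\Omega_\nu+O(t)+o(1).$$

Iterate over $k_1$ steps and use $Q_*X_*=G(\ell_\nu(\omega_k))$ to get

$$|Q_kX_k-G(\ell_\nu(\omega_k))|\le\frac4\mu\Omega_\nu+O(t+m^{k_1})+o(1).$$

By (7), $t^{-3}B^TR(u^k)$ is the sum over the blocks of $\eta_\nu Q_kX_k$, up to $o(1)$. By (12), it is within $3/32$ of $-V(\omega_k)$.

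*Conclusion.* Since $\omega_l=1+O(k_1/M)$ for $l\le2k_1$, Lemma 1 applies with $k_0=2k_1$ and $\varepsilon=t^3/M$. The run is therefore bounded.

Now replace $u^k$ by any $u$ in a small ball around it, of radius independent of $k$. The block radii, divided by $\sqrt{w_2}$, remain within $\tau$ of $|\ell_\nu(\omega_k)|$, and $X_k$ changes arbitrarily little. The last estimate then holds with $1/8$ in place of $3/32$, so $|\omega(\mathbb S(u))-\omega(u)|\ge\varepsilon/8$ on these balls. If $x^{k_l}\to\bar x$, then $u^{k_l}\to\bar x-\mu\nabla f(\bar x)$. As in Theorem 2, $\bar x$ is not a fixed point. ■

We can now state the extension of [1, Theorem 5], whose setting is $v=w=\delta_0$.

**Theorem 5.** *Let $s$ be a rule of slope $a\in(0,\infty]$ with bounded nonzero bias, and let $v,w$ be as in Definition 2. The following are equivalent:*

1. *$v=w$;*
2. *Algorithm 1 converges for every grid, every loss, every $\mu\le1/L$ and every $\gamma\in[0,1)$ satisfying (1);*
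3. *for at least one $\gamma\in[0,1)$, Algorithm 1 converges for every grid, every least-squares loss and every $\mu<1/L$.*

*The implication $1\Rightarrow2$ holds for every thresholding rule.*

*Proof.* Proposition 1 and Theorem 1 give $1\Rightarrow2$. Taking $\gamma=0$ gives $2\Rightarrow3$. Theorem 2 gives $3\Rightarrow1$. ■

**Remark 2.** For general rules, Theorem 2 does not extend to all steps. Take hard thresholding with $v=(1/3,2/3)$ and $w=(0.32,0.68)$. Proposition 2 holds with $\theta=0.24$, so ISTA with $\gamma=0$ converges for every loss and every $\mu\le2/(3L)$.

On the grid of Theorem 2, this operator is not the proximity operator of any penalty. Indeed, a proximity operator defined on $\mathbb R^N$ is a selection of the subdifferential of a convex function [10, Theorem 1]. It would thus have a $0$-potential, and Theorem 1 would contradict Theorem 2.

## 5. DISCUSSION AND CONCLUSION

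The convergence theorem of [1] extends to overlapping windows, for every rule, when the gains are spread with the window that measured the energy. It does not extend to WGL or PEW, whatever the step $\mu\le1/L$ and the constant relaxation. Replacing $v=\delta_0$ by $v=w$ costs one more convolution per iteration and restores the guarantee in the range (1).

As in the proofs of [1], our guarantees concern cluster points and not the whole sequence. The counterexamples use specially built matrices on grids whose size we have not estimated, so they do not decide what happens for a given wavelet or Gabor dictionary. We have not treated relaxation parameters tending to $1$, as in FISTA. Nor have we found the exact range of steps for which hard thresholding tolerates unequal windows with the same support.
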